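\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}

\title{Dimension-free Sparsity of Multivariate Tie-breaker Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design favors highly ranked subjects for treatment while retaining some randomization. For $n$ subjects with $d$ covariates, Morrison and Owen (2024) bounded the number of distinct treatment probabilities in a D-optimal monotone design by $\binom{d+2}{2}+2$, and they saw far fewer in computations. We show that $d$ can be replaced by the number of linear combinations of the covariates that the ranking uses. This holds outside an event of probability $O(d^{3/2}n^{-1/2}\log^2 n)$, for any fixed treated fraction other than one half and a class of covariate distributions containing the Gaussian. A linear running variable then gives at most five levels in any dimension. A fixed ranking gives at most three, arranged as in the classical tie-breaker design. The result needs $n$ somewhat larger than $d^3$, and we prove that this exponent cannot be lowered. We also find the exact worst case: $\binom{d+2}{2}+1$ levels always suffice, and that many are sometimes necessary.
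\end{abstract}

\section{Introduction}

An organization with too few scholarships or hospital beds to go around will usually rank its candidates. Treating only those at the top makes the effect of treatment hard to learn, and a pure lottery ignores the ranking. A tie-breaker design sits between the two. In its classical form it treats a top group, leaves a bottom group untreated, and holds one lottery for everyone else.

One can instead give each subject their own treatment probability and optimize, requiring only that the probabilities meet a budget and do not decrease with rank. The number of distinct probabilities, or levels, then matters in practice, because every level is a tier that has to be explained and administered. For a linear model with $d$ covariates, Theorem 5 of \citet{MO} bounds this number by
\begin{equation}\label{eq:old}
\binom{d+2}{2}+2 .
\end{equation}
For $d=10$ that is $68$. Those authors note that the bound is not tight, and that they typically found no more than five or six levels.

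We show that the quadratic growth in \eqref{eq:old} is real but, for a natural class of problems, rare. The exact worst case is just one less than \eqref{eq:old}, even for Gaussian covariates ranked by a linear score. Our main result is that if the ranking uses only $k$ linear combinations of the covariates, then with high probability the bound
\[
\binom{k+2}{2}+2
\]
holds instead. It equals five for a linear running variable. It equals three for a fixed ranking, which is the setting of the proof of \eqref{eq:old}.

Section~\ref{sec:setup} states the design problem. Section~\ref{sec:worst} treats the worst case, with an upper bound in Theorem~\ref{thm:upper} and a matching example in Theorem~\ref{thm:sharp}. It also identifies an exception that is needed when \eqref{eq:old} is asserted for every solution. Section~\ref{sec:typical} has the main result, Theorem~\ref{thm:main}, and Theorem~\ref{thm:cubic} there shows that its sample size requirement has the right exponent. Section~\ref{sec:discussion} discusses limitations. Proofs of the theorems are in Appendix~\ref{app}.

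\subsection{Tie-breaker designs}

The design goes back to \citet{campbell}. \citet{OV} quantify its tradeoff between efficiency and short-term gain for a scalar covariate. When that covariate is also the running variable, \citet{LO} show that some optimal monotone design has a single discontinuity, under budget and gain constraints. \citet{MO} pose the multivariate problem as a convex program. We know of no earlier improvement to their bound for general $d$.

\subsection{Sparsity in constrained optimization}

Support bounds in constrained design usually come from Carath\'eodory's theorem, as in \citet{CF}. The extreme points of sets of monotone functions under linear constraints are also studied in economics; see \citet{YY}. Theorem~\ref{thm:upper} uses this standard geometry. Such arguments count all entries of the information matrix, which is why they give order $d^2$.

A random linear objective almost surely selects an extreme point, a fact that \citet{UB} use to obtain nearly extreme solutions. \citet{BV} give quantitative results of this kind for discrete problems. In our problem the covariates that the ranking ignores supply a similar perturbation, though a nonlinear one.

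\subsection{Isotonic regression}

\citet{MW} relate the number of levels of an isotonic least squares fit to its divergence, and they study it with the integration by parts identity of \citet{stein}. We adapt that idea by integrating the Laplacian of the optimal value by parts. The new difficulty is that here the same random variables determine both the slope and the curvature of the criterion. The proof of Theorem~\ref{thm:cubic} uses the contrast between the $\log n$ complexity of all monotone sequences \citep{SGP} and the $\log\log n$ complexity of those with few pieces \citep{GHZ}.

\section{Setup}\label{sec:setup}

Subject $i$ has covariates $x_i\in\R^d$, and $\tx_i=(1,x_i^\top)^\top$. The treatment $Z_i\in\{-1,1\}$ equals $1$ with probability $p_i$, and the expected response is $\tx_i^\top\tilde\beta+Z_i\tx_i^\top\tilde\gamma$. Put
\[
M=\sum_{i=1}^n p_i\tx_i\tx_i^\top,\qquad N=\sum_{i=1}^n(1-p_i)\tx_i\tx_i^\top,\qquad A=M+N .
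\]
We assume that $A$ is invertible, so $n\ge d+1$. With unit error variance, the expected information matrix has determinant
\[
\det\begin{bmatrix}A&M-N\\ M-N&A\end{bmatrix}=4^{d+1}\det M\det N .
\]
Given a ranking $\pi$ and a treated fraction $\theta\in(0,1)$, the design problem is
\begin{equation}\label{eq:prob}
\begin{split}
\max_p\quad &F(p)=\log\det M+\log\det N\\
\text{s.t.}\quad &0\le p_{\pi(1)}\le\dots\le p_{\pi(n)}\le1,\qquad \sum_{i=1}^n p_i=n\theta .
\end{split}
\end{equation}
This is the problem in Theorem 5 of \citet{MO}, where $q_i=2p_i-1$ and $\mu=2\theta-1$. By strict concavity of $\log\det$, all solutions share the same positive definite $M$ and $N$. An invertible affine change of the covariates only adds a constant to $F$. For $\theta=1/2$ the constant design is optimal.

A \emph{level} of $p$ is a distinct value among its entries. It is \emph{randomized} if it lies in $(0,1)$. Label the subjects so that $\pi$ is the identity. Then a monotone $p$ is a unique mixture of threshold rules,
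\begin{equation}\label{eq:mix}
p_i=\sum_{j=0}^n\lambda_j\one\{i>j\},\qquad \lambda_j\ge0,\qquad\sum_{j=0}^n\lambda_j=1 .
\end{equation}
The number of randomized levels is one less than the number of positive $\lambda_j$.

We write $K_d=\binom{d+2}{2}$ for the dimension of the space of symmetric matrices of order $d+1$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|$.

\section{Worst-case Number of Levels}\label{sec:worst}

Call problem \eqref{eq:prob} \emph{balanced} if $\tx^\top(M^{-1}-N^{-1})\tx$ is constant in $x$ at the optimum. Equivalently, the two arms have the same weighted covariate mean and the same weighted sums of squares and products about that mean.

\begin{theorem}\label{thm:upper}
\emph{(a)} For any covariates and ranking, some solution of \eqref{eq:prob} has at most $K_d+1$ levels.

\emph{(b)} If $(x_1,\dots,x_n)$ has a joint density, then with probability one the following holds for all $\pi$ and $\theta$. If the problem is not balanced, or if $\pi$ ranks the subjects by $\eta^\top x_i$ for some $\eta\ne0$, then the solution is unique.
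\end{theorem}

Balanced problems must be set aside in any almost sure claim about every solution, including \eqref{eq:old}. Take the identity ranking, $\theta=1/2$ and $n\ge2K_d$. Choose covariates with $x_i=x_{n+1-i}$ whose matrices $\tx_i\tx_i^\top$ span the symmetric matrices. The strictly increasing vector $q_i=(2i-n-1)/n$ is in the kernel of the surjective map $q\mapsto\sum_iq_i\tx_i\tx_i^\top$. The kernel varies continuously, so for all nearby covariates it contains a strictly increasing $q\in(-1,1)^n$. Then $p=(\one+q)/2$ has $M=N=A/2$. It is optimal and has $n$ levels.

The bound in Theorem~\ref{thm:upper} cannot be lowered for any $d$.

\begin{theorem}\label{thm:sharp}
Fix $d\ge1$ and $\theta\ne1/2$, and let $\pi$ be the identity. For all large $n$ there is a nonempty open set of $(x_1,\dots,x_n)$ on which every solution of \eqref{eq:prob} has at least $K_d+1$ levels. If $d\ge2$ and $\eta\neq0$ is given, the set can be chosen so that $\eta^\top x_1<\dots<\eta^\top x_n$.
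\end{theorem}

Gaussian covariates fall in this set with positive probability. A substantially smaller bound must therefore allow a small probability of failure.

\section{Typical Number of Levels}\label{sec:typical}

We split the covariates into a part $v_i$ that the ranking may use freely and a remainder $w_i$ whose first two moments it does not predict.

\begin{assumption}\label{as}
After a fixed invertible affine change of coordinates, $x_i=(v_i,w_i)$ with $v_i\in\R^k$, $w_i\in\R^m$ and $m=d-k\ge1$, and the following hold.
\begin{enumerate}
\item[(i)] If $k\ge1$, the $v_i$ are IID from a sub-Gaussian distribution $P_v$ that has a density.
\item[(ii)] Given $\mathcal G=(v_1,\dots,v_n,\pi)$, the $w_i$ are independent with mean $0$, covariance $I_m$ and continuously differentiable densities $\rho_i$.
\item[(iii)] With $\psi_i=-\nabla\log\rho_i(w_i)$, there is a constant $b$ such that, given $\mathcal G$ and for all $i$ and $j$,
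\[
\E\, e^{w_{ij}^2/b}\le2,\qquad \E\bigl[(1+|w_i|^2)|\psi_i|^2\bigr]\le bm^2,\qquad \var(w_i^\top\psi_i)\le bm .
\]
\end{enumerate}
\end{assumption}

For fixed $d$ and IID $w_i$, condition (iii) asks only for sub-Gaussian tails and a finite weighted Fisher information. The coordinates of $w_i$ may be dependent.

Let $\tv_i=(1,v_i^\top)^\top$. We allow \emph{side constraints} in \eqref{eq:prob}, meaning linear equalities or inequalities in the matrix $\sum_ip_i\tv_i\tv_i^\top$, with coefficients that may depend on $\mathcal G$. Examples are a lower bound on a gain that is linear in $v_i$, and a requirement that the two arms have similar means of $v_i$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $\theta\ne1/2$. There is a constant $C$, depending only on $k$, $P_v$, $b$ and $\theta$, such that with probability at least
\[
1-C\,\frac{m^{3/2}\log^2n}{\sqrt n},
\]
every solution of \eqref{eq:prob}, with any given side constraints, has at most $\binom{k+2}{2}$ randomized levels. It therefore has at most $\binom{k+2}{2}+2$ levels in all.
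\end{theorem}

The proof compares two estimates of how much one gains by reoptimizing after a small random perturbation of the $w_i$. Integration by parts shows that this gain is small on average. But if there are more than $K_k$ randomized levels, they can be moved without changing $\sum_ip_i\tv_i\tv_i^\top$. The criterion is almost flat in that direction, so the gain is large. Such solutions must then be rare.

The number $K_k$ of randomized levels is best possible in this generality. For $k=0$, one is needed whenever $n\theta$ is not an integer. For $k\ge1$ and $n\ge K_k$, the values of $\sum_ip_i\tv_i\tv_i^\top$ feasible in \eqref{eq:prob} almost surely fill a set of dimension $K_k-1$. Designs with fewer than $K_k$ randomized levels cover only a subset of dimension at most $K_k-2$. Side constraints that fix this matrix at a generic feasible value thus force $K_k$ randomized levels.

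\subsection{Gaussian covariates}

Suppose that the $x_i$ are IID from a nondegenerate Gaussian distribution, and that the ranking depends only on $k<d$ fixed linear combinations of them and on independent randomness. After whitening and rotating, the $v_i$ and $w_i$ are standard Gaussian and the $w_i$ are independent of $\mathcal G$. Then $\psi_i=w_i$, and Assumption~\ref{as} holds with $b=4$. The cases $k=0$ and $k=1$ give the following.

\begin{corollary}\label{cor}
For such covariates and $\theta\ne1/2$, each statement below holds with probability at least $1-C_\theta\, d^{3/2}n^{-1/2}\log^2n$.

\emph{(a)} If the ranking is fixed, every solution treats a top group, leaves a bottom group untreated, and gives one common probability to the rest. Some groups may be empty.

\emph{(b)} If $d\ge2$ and the ranking is by $r_i=\eta^\top x_i$ for a fixed $\eta\ne0$, every solution has at most five levels. This remains true under a gain constraint $\sum_ip_ir_i\ge c(r_1,\dots,r_n)$.
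\end{corollary}

In part (a), the classical tie-breaker form is exactly optimal among all monotone designs for the sample at hand.

\subsection{The required sample size}

The failure probability in Corollary~\ref{cor} tends to zero when $n/(d^3\log^4d)\to\infty$ as $d\to\infty$. No smaller power of $d$ will do.

\begin{theorem}\label{thm:cubic}
Let the $x_i$ be IID from a nondegenerate Gaussian distribution, let the ranking be fixed, and let $\theta\ne1/2$. Suppose that $n=\lfloor d^\tau\rfloor$ for a fixed $\tau\in(2,3)$. There is a $c>0$ such that, with probability tending to one as $d\to\infty$, every solution of \eqref{eq:prob} has at least $c\log d/(\log\log d)^3$ levels.
\end{theorem}

For a fixed ranking there is thus a transition at $\tau=3$. The number of levels diverges just below it and is at most three above it.

\section{Discussion}\label{sec:discussion}

The dimension of the information matrix governs the worst case. Under Assumption~\ref{as}, the typical case in large samples is governed by the dimension of what the ranking uses. An investigator can then adjust for many covariates without needing many tiers.

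Corollary~\ref{cor} is consistent with the small counts that \citet{MO} report. We have not made its constant explicit, so it is not a numerical guarantee for their example with $200$ subjects. We do not claim that five is the best possible count for a linear running variable when the budget is the only added constraint. Theorem~\ref{thm:main} also leaves out $\theta=1/2$ with side constraints, and it gives no reduction when the ranking predicts the first two moments of the covariates in every direction.

\appendix
\section{Proofs}\label{app}

For a set $I$ of subjects let $S_I=\sum_{i\in I}\tx_i\tx_i^\top$. An \emph{interval} is a set of consecutively ranked subjects.

\begin{lemma}\label{lem:gp}
If $(x_1,\dots,x_n)$ has a joint density, then with probability one the matrices $S_{I_1},\dots,S_{I_j}$ are linearly independent for all $j\le K_d$ and all disjoint nonempty sets $I_1,\dots,I_j$.
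\end{lemma}

\begin{proof}
The matrices $\tx\tx^\top$ with $x\in\R^d$ span the symmetric matrices. Taking $x_i$ to be a suitable constant on each set shows that the Gram determinant of $S_{I_1},\dots,S_{I_j}$ is a nonzero polynomial in the covariates. Its zero set is null, and there are finitely many choices of sets.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $T_j=S_{\{j+1,\dots,n\}}$, so that $M=\sum_j\lambda_jT_j$ in the notation of \eqref{eq:mix}. The matrix $M$ determines $F$, and its top left entry is $\sum_ip_i$.

(a) The optimal $M$ lies in the convex hull of $T_0,\dots,T_n$, and $M\ne T_0$ because $\theta<1$. Follow the ray from $T_0$ through $M$ to its last point in that polytope. This point lies in a face of dimension at most $K_d-1$. By Carath\'eodory's theorem it is a convex combination of at most $K_d$ of the $T_j$. So $M$ is a convex combination of $T_0$ and at most $K_d$ other $T_j$. The design with these weights is feasible and optimal, and it has at most $K_d$ jumps.

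(b) Assume the conclusion of Lemma~\ref{lem:gp}. Let $G=M^{-1}-N^{-1}$ at the optimum, so that $\partial F/\partial p_i=\tx_i^\top G\tx_i$ at every solution. The weights of every solution maximize $\sum_j\lambda_j\tr(GT_j)$ subject to the budget. Let $e_0=(1,0,\dots,0)^\top$. By linear programming duality there is a $\nu\in\R$ such that all maximizing weights are supported on
\[
J=\arg\max_j\ \tr\bigl((G-\nu e_0e_0^\top)T_j\bigr).
\]
If the problem is not balanced, then $G-\nu e_0e_0^\top\ne0$. This matrix is orthogonal to the $|J|-1$ differences of consecutive $T_j$ with $j\in J$, which are sums over disjoint intervals. By Lemma~\ref{lem:gp} there are fewer than $K_d$ such differences and they are linearly independent. Hence $M$ determines the weights, and the solution is unique.

Now suppose that the problem is balanced and that $r_i=\eta^\top x_i$ is nondecreasing. The two arms have equal means, so every solution satisfies
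\[
\sum_{i,j}(p_i-p_j)(r_i-r_j)=2n\sum_i(p_i-\theta)r_i=0 .
\]
Each term on the left is nonnegative, and $r_1<r_n$ because $A$ is invertible. So $p_1=p_n$ and $p=\theta\one$. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Replacing $p$ by $\one-p$ and reversing the ranking, we may take $\theta<1/2$. First let $d\ge2$, and choose coordinates $x=(r,w)$ with $r=\eta^\top x$ and $w\in\R^m$, where $m=d-1$. Write $K=K_d$.

It is enough to find one data set with $r_1\le\dots\le r_n$ for which the solution is unique and has $K+1$ levels. Indeed, $\det M\det N$ is jointly continuous in $p$ and the data, and the feasible set is fixed and compact. All solutions for nearby data are therefore close to this one and have at least $K+1$ levels. Any neighborhood of the data set contains an open set on which the $r_i$ increase strictly.

A polynomial of degree at most two that vanishes on $\{|r|<1,\ |w|=1\}$ is a constant multiple of $|w|^2-1$. This set therefore contains $K-1$ points $(r_j^*,w_j^*)$ whose matrices $\tx\tx^\top$ are linearly independent. Fix them, sorted by $r_j^*$. Use five groups of subjects, in this order:
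\[
\begin{array}{c|ccccc}
\text{size}&1&n_0&K-1&n_1&1\\ \hline
r&-n&-1&r_j^*&1&n\\
p&0&0&p_j^*&1&1
\end{array}
\]
Here $n_1=n\theta+O(1)$ and $0<p_1^*<\dots<p_{K-1}^*<1$ are chosen to meet the budget, which is possible since $K-1\ge2$. This design has $K+1$ levels. We will choose the $w_i$ to make it the unique solution.

Let $\bar r_1=\sum_ip_ir_i/(n\theta)$ and $V_1=\sum_ip_i(r_i-\bar r_1)^2$. Define $\bar r_0$ and $V_0$ likewise for the control arm. Both means are $O(1)$, and both $V_0$ and $V_1$ are $n^2+O(n)$. Hence
\[
f(r)=\frac{(r-\bar r_1)^2}{V_1}-\frac{(r-\bar r_0)^2}{V_0}
\]
is $O(n^{-2})$ on $[-1,1]$ and $O(n^{-1})$ at $r=\pm n$. Fix $0<\sigma_0<1<\sigma_1$ with $\theta\sigma_1^2<(1-\theta)\sigma_0^2$, and set
\[
\alpha_1=\frac{n\theta\sigma_1^2}{m},\qquad \alpha_0=\frac{n(1-\theta)\sigma_0^2}{m},\qquad \delta=\frac1{\alpha_1}-\frac1{\alpha_0}.
\]
Then $\delta$ is a positive constant times $1/n$. Give the $j$th middle subject $w=(1-f(r_j^*)/\delta)^{1/2}w_j^*$. These vectors tend to $w_j^*$, so linear independence persists for large $n$.

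Next we choose $w$ in the last two groups so that
\begin{equation}\label{eq:match}
\sum_ip_iw_i=0,\qquad\sum_ip_ir_iw_i=0,\qquad\sum_ip_iw_iw_i^\top=\alpha_1I_m .
\end{equation}
The equation $\sum_ip_i(r_i-1)w_i=0$ does not involve the fourth group, and it determines $w_n=O(1/n)$. The rest of \eqref{eq:match} prescribes an empirical mean $O(1/n)$ and an empirical covariance $\sigma_1^2I_m/m+O(1/n)$ for the fourth group. Let its vectors cycle through the $2m$ signed coordinate vectors of length $\sigma_1$. An affine map within $O(1/n)$ of the identity then gives exactly the prescribed moments, with $|w_i|=\sigma_1+O(1/n)$. Treat the first two groups in the same way, using $1-p_i$, $r_i+1$, $\alpha_0$ and $\sigma_0$.

Now $M$ and $N$ are block diagonal, and $\partial F/\partial p_i$ is a constant plus
\[
g_i=f(r_i)+\delta(|w_i|^2-1).
\]
We have $g_i=0$ in the middle group and $g_1,g_n=O(1/n)$. For some $c>0$ we have $g_i\le-c/n$ in the second group and $g_i\ge c/n$ in the fourth. Both of those groups have size of order $n$. So for large $n$, the sum $\sum_{i>j}g_i$ is maximal at exactly the $K$ thresholds adjacent to a middle subject. For any feasible $p'$, concavity and \eqref{eq:mix} give
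\[
F(p')\le F(p)+\sum_i(p_i'-p_i)g_i\le F(p).
\]
Thus $p$ is optimal, and any solution agrees with it outside the middle group. Any solution also has the same $M$, so linear independence makes it equal to $p$.

For $d=1$, use the same construction with $x=w$, $m=1$, $f=0$ and $w_j^*=\pm1$. Omit the coordinate $r$ and the first and last groups. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Positive constants $c,C,c_0,C_0$ depend only on $k$, $P_v$, $b$ and $\theta$, and $c$ and $C$ may change from line to line. Put
\[
s=K_k,\qquad \ell=\log n,\qquad \eps=\frac{m\ell}{\sqrt n},\qquad a=\frac1\theta-\frac1{1-\theta}\ne0,
\]
and $\theta_0=\min(\theta,1-\theta)$. We may assume that $m^{3/2}\ell^2/\sqrt n$ is below a sufficiently small constant, since otherwise the claim is trivial. In particular $n$ is large and $\eps\ell$ is small. Let $\Pi=[\,0\ \ I_m]$, so that $\Pi\tx_i=w_i$.

\medskip\noindent\textbf{A good event.}
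With probability at least $1-C/n$,
\begin{equation}\label{eq:V}
\max_i|\tv_i|^2\le C\ell,\qquad\sum_i|\tv_i|^4\le Cn,\qquad\sum_iy_i\tv_i\tv_i^\top\succeq cnI_{k+1},
\end{equation}
where the last bound holds for all $y\in[0,1]^n$ with $\sum_iy_i\ge n\theta_0$. The first two follow from a union bound and Chebyshev's inequality. For the third, compactness and the existence of a density give a $\delta>0$ with $\Prob(|e^\top\tv_1|\le\delta)\le\theta_0/4$ for all unit vectors $e$. By the Vapnik--Chervonenkis inequality, except with exponentially small probability each of these slabs contains at most $n\theta_0/2$ subjects. Then $\sum_iy_i(e^\top\tv_i)^2\ge\delta^2n\theta_0/2$.

From now on we condition on a value of $\mathcal G$ satisfying \eqref{eq:V}, and relabel so that $\pi$ is the identity. The feasible set $\mathcal P$, including any side constraints, is now a fixed compact set. We may assume it is nonempty. Only $W=(w_1,\dots,w_n)\in\R^{nm}$ is random.

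For an interval $I$ let $D_I=\E S_I=\diag(\sum_{i\in I}\tv_i\tv_i^\top,\ |I|I_m)$. Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:gp} holds and that, for all $i$ and all intervals $I$,
\begin{gather}
|\tx_i|^2\le Cm\ell,\qquad \|S_I-D_I\|_F\le Cm\ell\sqrt{|I|},\label{eq:E1}\\
\sum_{i\in I}|w_i|^2\ge m|I|/2\quad\text{if }|I|\ge C_0\ell .\label{eq:E2}
\end{gather}
For suitable constants, $\Prob(\mathcal E^c)\le1/n$. To see this, note that $S_I-D_I$ has at most $Cm^2$ nonzero entries. Each is a sum of independent centered terms, which are either subexponential with bounded norm or sub-Gaussian with norm at most $C\sqrt\ell$. By the Bernstein and Hoeffding inequalities, each entry exceeds $C\ell\sqrt{|I|}$ in absolute value with probability at most $n^{-6}$. The variables $|w_i|^2/m$ have mean one and bounded subexponential norm, so the other bounds follow in the same way. A union bound over entries and intervals finishes the estimate.

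By \eqref{eq:mix}, $M$ is a convex combination of matrices $S_I$ over final intervals, and $N$ is one over initial intervals. On $\mathcal E$, the matrix $M/n$ is therefore within $C\eps$ of $\diag(n^{-1}\sum_ip_i\tv_i\tv_i^\top,\theta I_m)$ in Frobenius norm, and similarly for $N/n$. Together with \eqref{eq:V}, this gives for all $p\in\mathcal P$
\begin{equation}\label{eq:inv}
\begin{gathered}
M,N\succeq c_0nI_{d+1},\\
\|n\Pi M^{-1}-\Pi/\theta\|_F+\|n\Pi N^{-1}-\Pi/(1-\theta)\|_F\le C\eps .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{The gain from reoptimizing.}
Choose a smooth $\phi:\R\to\R$ that has bounded first and second derivatives and equals $\log$ on $[c_0/2,\infty)$. On symmetric matrices, $S\mapsto\tr\phi(S)$ is twice continuously differentiable with gradient $\phi'(S)$. Its second derivative in a direction $H$ is at most $\sup|\phi''|\,\|H\|_F^2$ in absolute value, by the divided difference formula \citep[Theorem V.3.3]{bhatia}. Define
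\[
\tilde F(p,W)=\tr\phi(M/n)+\tr\phi(N/n),\qquad\Phi(W)=\max_{p\in\mathcal P}\tilde F(p,W).
\]
By \eqref{eq:inv}, $\tilde F=F-2(d+1)\log n$ in a neighborhood of every $(p,W)\in\mathcal P\times\mathcal E$. So on $\mathcal E$ the two criteria have the same maximizers.

Let $p=p(W)$ be a measurable maximizer of $\tilde F$ that has more than $s$ randomized levels whenever some maximizer does. One is obtained from the measurable maximum theorem, by maximizing the $(s+2)$th largest weight in \eqref{eq:mix} over the set of maximizers. Let $\Xi$ be a standard Gaussian vector in $\R^{nm}$, independent of $W$, and put
\[
\Gamma_t=\Phi(W+t\Xi)-\tilde F(p(W),W+t\Xi)\ge0 .
\]

\begin{lemma}\label{lem:up}
$\lim_{t\downarrow0}\E\Gamma_t/t^2\le C\sqrt{m/n}$.
\end{lemma}

\begin{proof}
All derivatives here are in $W$ with $p$ held fixed, and $\nabla_i$ is the gradient in $w_i$. Uniformly in $p$, the gradient of $\tilde F$ grows at most linearly in $|W|$ and its Hessian at most quadratically. So $\Phi$ is locally Lipschitz, with a gradient of at most linear growth. Wherever $\Phi$ is differentiable we have $\nabla\Phi(W)=\nabla\tilde F(p,W)$, because $\Phi-\tilde F(p,\cdot)$ is minimal at $W$.

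Let $\Phi_\tau(W)=\E_\Xi\Phi(W+\sqrt\tau\,\Xi)$ for $\tau>0$. The heat equation and integration by parts against the densities $\rho_i$ give
\[
\frac{d}{d\tau}\E\Phi_\tau(W)=\frac12\E\Delta\Phi_\tau(W)=\frac12\E\sum_i\psi_i^\top\nabla_i\Phi_\tau(W).
\]
As $\tau\downarrow0$, $\nabla\Phi_\tau\to\nabla\Phi$ almost everywhere, with a common bound of linear growth. Also, Taylor's theorem gives
\[
\E[\tilde F(p,W+t\Xi)-\tilde F(p,W)]=\tfrac12t^2\,\E\Delta\tilde F(p,W)+o(t^2).
\]
Assumption~\ref{as}(iii) justifies dominated convergence in both places. Hence
\begin{equation}\label{eq:stein}
\lim_{t\downarrow0}\frac{\E\Gamma_t}{t^2}=\frac12\E\Bigl[\sum_i\psi_i^\top\nabla_i\tilde F(p,W)-\Delta\tilde F(p,W)\Bigr].
\end{equation}

Consider the term $f=\tr\phi(M/n)$, and let $\Lambda=\phi'(M/n)$. Since $\|\partial M/\partial w_{ij}\|_F\le2|\tx_i|$,
\[
\nabla_if=\frac{2p_i}{n}\Pi\Lambda\tx_i,\qquad
\Bigl|\Delta f-\frac2n\sum_ip_i\tr(\Pi\Lambda\Pi^\top)\Bigr|\le\frac{Cm}{n^2}\sum_i|\tx_i|^2 .
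\]
The contribution of $f$ to \eqref{eq:stein} is therefore at most
\[
\frac1n\E|\tr(\Pi\Lambda Y)|+\frac{Cm^2}{n},\qquad\text{where } Y=\sum_ip_i(\tx_i\psi_i^\top-\Pi^\top).
\]
Integration by parts gives $\E\psi_i=0$ and $\E w_i\psi_i^\top=I_m$. The matrices $\tx_i\psi_i^\top-\Pi^\top$ are thus independent and centered. Although $p$ depends on $W$, \eqref{eq:mix} makes $Y$ a convex combination of their sums over final intervals. Doob's maximal inequality, Assumption~\ref{as}(iii) and \eqref{eq:V} give
\[
\E\|Y\|_F^2\le4\sum_i\E|\tx_i|^2|\psi_i|^2\le Cnm^2,\qquad
\E(\tr\Pi Y)^2\le4\sum_i\var(w_i^\top\psi_i)\le Cnm .
\]
On $\mathcal E$ we have $\Lambda=nM^{-1}$, and always $\|\Lambda\|\le C$. By \eqref{eq:inv},
\[
\E\|\Pi\Lambda-\Pi/\theta\|_F^2\le C\eps^2+Cm/n\le C\eps^2 .
\]
The Cauchy--Schwarz inequality now gives $\E|\tr(\Pi\Lambda Y)|\le C\sqrt{nm}+C\eps m\sqrt n$. So $f$ contributes at most $C(\sqrt{m/n}+m^2\ell/n)\le C\sqrt{m/n}$. The term $\tr\phi(N/n)$ is handled identically, using $1-p_i$, $1-\theta$ and initial intervals.
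\end{proof}

\begin{lemma}\label{lem:low}
If $W\in\mathcal E$ and $p(W)$ has more than $s$ randomized levels, then
\[
\E_\Xi\Bigl[\liminf_{t\downarrow0}\Gamma_t/t^2\Bigr]\ge\frac{c}{m\ell^2}.
\]
\end{lemma}

\begin{proof}
Take $s+1$ randomized levels. Each occupies an interval. There is a nonzero $h\in\R^n$, constant on each of these intervals and zero elsewhere, that satisfies the $s$ linear equations
\begin{equation}\label{eq:h}
\sum_ih_i\tv_i\tv_i^\top=0 .
\end{equation}
Then $p+\alpha h\in\mathcal P$ for all small $|\alpha|$. Put $H=\sum_ih_i\tx_i\tx_i^\top$ and $G=M^{-1}-N^{-1}$. Since $s+1\le K_d$, Lemma~\ref{lem:gp} gives $H\ne0$. Optimality of $p$ gives
\begin{equation}\label{eq:foc}
\partial_hF=\tr(GH)=0 .
\end{equation}
Let $u_i=(n/a)\Pi G\tx_i$ and $\omega^2=\sum_ih_i^2|u_i|^2$. The main step is to show that
\begin{equation}\label{eq:key}
\|H\|_F\le C\sqrt m\,\ell\,\omega .
\end{equation}

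Let $U$ be the matrix with block rows $[\,I_{k+1}\ \ 0\,]$ and $(n/a)\Pi G$, so that $U\tx_i=(\tv_i,u_i)$. By \eqref{eq:inv}, $\|U-I_{d+1}\|_F\le C\eps$. Let $\mathcal D$ be the linear space of matrices $\diag(S,\zeta I_m)$, with $S$ symmetric of order $k+1$ and $\zeta\in\R$. We claim that every interval $I$ satisfies, in Frobenius distance,
\begin{equation}\label{eq:block}
\dist(US_IU^\top,\mathcal D)\le C\sqrt m\,\ell\Bigl(\sum_{i\in I}|u_i|^2\Bigr)^{1/2}.
\end{equation}
If $|I|<C_0\ell$, the distance is at most $\sum_{i\in I}(2|\tv_i|+|u_i|)|u_i|$, and \eqref{eq:block} follows from \eqref{eq:E1} and the Cauchy--Schwarz inequality. If $|I|\ge C_0\ell$, use $\|D_I\|\le\sum_{i\in I}|\tv_i|^2\le C\sqrt{n|I|}$ to get
\[
\|US_IU^\top-D_I\|_F\le C\|S_I-D_I\|_F+C\eps\|D_I\|\le Cm\ell\sqrt{|I|}.
\]
Also $|u_i-w_i|\le C\eps\sqrt{m\ell}\le\sqrt m/5$, so \eqref{eq:E2} gives $\sum_{i\in I}|u_i|^2\ge m|I|/4$. As $D_I\in\mathcal D$, this proves \eqref{eq:block}.

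Sum \eqref{eq:block} over the $s+1$ intervals with the weights $|h_i|$, and apply the Cauchy--Schwarz inequality. The upper left block of $UHU^\top$ vanishes by \eqref{eq:h}, so orthogonal projection on $\mathcal D$ gives
\[
UHU^\top=\diag(0,\zeta I_m)+E,\qquad\|E\|_F\le C\sqrt m\,\ell\,\omega .
\]
We bound $\zeta$ using \eqref{eq:foc}. The matrix $Q=((n/a)\Pi G\Pi^\top)^{-1}$ has eigenvalues in $[1/2,2]$ by \eqref{eq:inv}. Completing the square shows that $\tx_i^\top G\tx_i$ equals $(a/n)u_i^\top Qu_i$ plus a quadratic form in $\tv_i$ that is the same for all $i$. By \eqref{eq:h} and \eqref{eq:foc},
\[
0=\sum_ih_iu_i^\top Qu_i=\zeta\tr Q+\tr(Q\Pi E\Pi^\top).
\]
Thus $\sqrt m\,|\zeta|\le4\|E\|_F$. Since $\|U^{-1}\|\le2$, this proves \eqref{eq:key}. In particular $\omega>0$.

The curvature of $F$ along $h$ is
\[
\kappa=-\partial_h^2F=\|M^{-1/2}HM^{-1/2}\|_F^2+\|N^{-1/2}HN^{-1/2}\|_F^2 ,
\]
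so $0<\kappa\le Cm\ell^2\omega^2/n^2$. The mixed derivative $g=\nabla_W\partial_hF$, with $p$ and $h$ held fixed, has components
\[
g_i=\frac{2a}{n}h_iu_i-2p_i\Pi M^{-1}HM^{-1}\tx_i+2(1-p_i)\Pi N^{-1}HN^{-1}\tx_i .
\]
The first terms form a vector of norm $2|a|\omega/n$. For the second terms,
\[
\sum_ip_i^2|M^{-1}HM^{-1}\tx_i|^2\le\|M^{-1/2}HM^{-1}\|_F^2\le C\,\frac{m\ell^2}{n}\cdot\frac{\omega^2}{n^2},
\]
and the third terms obey the same bound. Since $m\ell^2/n$ is small, $|g|\ge|a|\omega/n$.

Fix $\Xi$. For small $t$ the design $p+(t\,g^\top\Xi/\kappa)h$ is feasible. Use it as a competitor to $p$ at $W+t\Xi$. A second order expansion and \eqref{eq:foc} give
\[
\Gamma_t\ge t^2\frac{(g^\top\Xi)^2}{2\kappa}+o(t^2).
\]
The coefficient of $t^2$ has mean $|g|^2/(2\kappa)\ge c/(m\ell^2)$.
\end{proof}

Since $\Gamma_t\ge0$, Fatou's lemma combines Lemmas~\ref{lem:up} and~\ref{lem:low} into
\[
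\frac{c}{m\ell^2}\,\Prob\bigl(\mathcal E\text{ and some solution has more than $s$ randomized levels}\bigr)\le C\sqrt{\frac mn}.
\]
Adding the probabilities that \eqref{eq:V} or $\mathcal E$ fails, and averaging over $\mathcal G$, proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:cubic}}

Take $x_i\sim\mathcal N(0,I_d)$ and let $\pi$ be the identity. Keep the notation $\ell$, $a$ and $\theta_0$. Constants now depend only on $\theta$ and $\tau$, and all estimates hold with probability tending to one. The variables
\[
\xi_i=\operatorname{sign}(a)\,(|x_i|^2-d)/\sqrt{2d}
\]
are IID with mean $0$ and variance $1$. Call $h\in\R^n$ \emph{simple} if $\sum_ih_i=0$ and $h$ is constant on each part of a partition into at most $\ell$ intervals. Put $H=\sum_ih_i\tx_i\tx_i^\top$ and $B=A^{-1/2}HA^{-1/2}$. We first show that, uniformly over simple $h$,
\begin{equation}\label{eq:two}
a\tr B=\frac{|a|\sqrt{2d}}{n}\bigl(\xi^\top h+o(1)|h|\bigr),\qquad\|B\|_F=(1+o(1))\frac dn|h| .
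\end{equation}

Standard Gaussian bounds give $\|nA^{-1}-I_{d+1}\|\le C\sqrt{d/n}$ and $\max_i|\tx_i|^2\le2d$. The exchangeable variables $e_i=n\tx_i^\top A^{-1}\tx_i-|\tx_i|^2$ therefore satisfy $\max_i|e_i|\le Cd^{3/2}/\sqrt n$. Condition on their unordered values and let $\bar e$ be their mean. Hoeffding's inequality also holds for sampling without replacement \citep{hoeffding}, so a union bound gives
\[
\Bigl|\sum_{i\in I}(e_i-\bar e)\Bigr|\le Cd^{3/2}\sqrt{\ell|I|/n}
\]
for all intervals $I$. Hence $|e^\top h|\le Cd^{3/2}\ell|h|/\sqrt n=o(\sqrt d)|h|$, because $\tau>2$. This is the first part of \eqref{eq:two}.

For the second part let $Y_i=\tx_i\tx_i^\top-I_{d+1}$, so that $H=\sum_ih_iY_i$. The variable $\tr(Y_i^2)=|x_i|^4+d$ has mean $d^2+3d$ and variance $O(d^3)$. The variables $\tr(Y_iY_j)$ with $i<j$ are centered and uncorrelated, with variance $O(d^2)$. For equal or disjoint intervals $I$ and $I'$, it follows that
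\[
(|I||I'|)^{-1/2}\sum_{i\in I}\sum_{j\in I'}\tr(Y_iY_j)
\]
has mean $(d^2+3d)\one\{I=I'\}$ and variance $O(d^3)$. A polynomial $X$ of degree four in Gaussian variables satisfies $\|X\|_{L^q}\le(q-1)^2\|X\|_{L^2}$ for $q\ge2$ \citep[Theorem 5.10]{janson}. Take $q=52$ and a union bound over at most $d^{12}$ pairs of intervals. All of these variables are then within $d^{7/4}$ of their means. So $\|H\|_F^2=(d^2+O(\ell d^{7/4}))|h|^2$, which completes the proof of \eqref{eq:two}.

Let $\chi(t)=\log(t(1-t))$, for which $\chi'(\theta)=a$ and $\chi''\le-8$. The eigenvalues $\beta_j$ of $B$ satisfy $|\beta_j|\le\max_i|h_i|$, and
\[
F(\theta\one+h)-F(\theta\one)=\sum_j\bigl(\chi(\theta+\beta_j)-\chi(\theta)\bigr).
\]
Set $\nu=n^2/d^3$ and $h=\sqrt\nu\,y$, and let $V(y)$ be $d$ times this difference. For simple $h$ with $\theta\one+h$ feasible, Taylor's theorem and \eqref{eq:two} give
\begin{equation}\label{eq:sand}
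\sqrt2|a|\,\xi^\top y-|y|-C|y|^2\le V(y)\le\sqrt2|a|\,\xi^\top y+|y|-|y|^2,
\end{equation}
where the lower bound requires $\max_i|h_i|\le\theta_0/2$.

\medskip\noindent\textbf{Designs with few levels gain little.}
We have $\E e^{\lambda\xi_i}\le e^{\lambda^2}$ for $|\lambda|\le1/4$. Doob's inequality gives $\Prob(\max_{t\le2^j}|\sum_{i\le t}\xi_i|>z2^{j/2})\le Ce^{-z/4}$, and the same holds from the other end. A union bound over $j$ shows that
\begin{equation}\label{eq:lil}
\Bigl|\sum_{i\in I}\xi_i\Bigr|\le C\sqrt{|I|}\log\ell\quad\text{for all initial and final intervals }I .
\end{equation}
Suppose that $y$ is nondecreasing with $J\le\ell$ levels. Its positive part is a sum $\sum_jc_j\one_{I_j}$ over at most $J$ final intervals, with $c_j\ge0$ and hence $\sum_jc_j^2|I_j|\le|y|^2$. Its negative part has the same form with initial intervals. By \eqref{eq:lil} and the Cauchy--Schwarz inequality, $|\xi^\top y|\le C\sqrt J\,|y|\log\ell$. So by \eqref{eq:sand}, every feasible design with $J\le\ell$ levels has
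\begin{equation}\label{eq:few}
V\le CJ\log^2\ell .
\end{equation}

\medskip\noindent\textbf{Some design gains more.}
Let $t_j=\lceil\nu\rceil\lceil\ell\rceil^j$, and let $j^*$ be the largest $j$ with $t_j\le n/\ell$. Since $\tau<3$, $j^*$ is of exact order $\ell/\log\ell$. Let $\mathcal J$ be the set of $j\in\{1,\dots,j^*\}$ for which
\[
\sum_{n-t_j<i\le n-t_{j-1}}\xi_i\ge2\sqrt{t_j}.
\]
These events are independent, and by the central limit theorem their probabilities are bounded below. So $|\mathcal J|\ge c\ell/\log\ell$.

Define $y^{(j)}_i=(\one\{i>n-t_j\}-t_j/n)/\sqrt{t_j}$. For $j\in\mathcal J$, \eqref{eq:lil} gives $\xi^\top y^{(j)}\ge2-C\ell^{-1/2}\log\ell\ge1$. Also $0\le y^{(j)\top}y^{(j')}\le\ell^{-|j-j'|/2}$. For a constant $\alpha>0$, the vector $y=\alpha\sum_{j\in\mathcal J}y^{(j)}$ is nondecreasing and simple, and
\[
\xi^\top y\ge\alpha|\mathcal J|,\qquad|y|^2\le2\alpha^2|\mathcal J|,\qquad\sqrt\nu\max_i|y_i|\to0 .
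\]
It therefore gives a feasible design. If $\alpha$ is small enough, \eqref{eq:sand} yields $V(y)\ge c\ell/\log\ell$. Comparing with \eqref{eq:few}, every solution has at least $c\ell/\log^3\ell$ levels. \qed

\end{document}
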